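\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\comp}{\mathbin{;}}
\newcommand{\suc}{\operatorname{succ}}
\newcommand{\pre}{\operatorname{pred}}
\newcommand{\NL}{\textsc{NLogSpace}}
\newcommand{\PT}{\textsc{PTime}}
\newcommand{\NP}{\textsc{NPTime}}
\newcommand{\EXP}{\textsc{ExpTime}}

\title{Relative Products and the Limits of the Relational Syllogistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Pratt-Hartmann and Moss classified four decidable relational extensions of the syllogistic, $\cR$, $\cR^*$, $\cR^\dagger$ and $\cR^{*\dagger}$. We determine exactly how far decidability survives when verbs may be compounded by De Morgan's relative product and its dual. One fixed premise, containing one compound of two verbs, makes $\cR^\dagger$ undecidable, over arbitrary and over finite structures, even if the vocabulary has only one verb. Compounds of two verbs also make $\cR^*$ undecidable. For $\cR$, they raise the complexity of validity from \NL-complete to \PT-complete; compounds of three verbs, or of two together with the passive voice, make it undecidable. Along the way, we show that $\cR^\dagger$ itself is \EXP-complete with a single verb.
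\end{abstract}

\tableofcontents

\section{Introduction}

De Morgan's logic of relations~\cite{dm} lets us build new relations from old. Given \emph{lover} and \emph{master}, we may form \emph{lover of a master of}, \emph{lover of every master of} and \emph{lover of none but masters of}. Such compounds support inferences very like ordinary syllogisms:
\begin{equation}
\begin{array}{l}
\textsf{Every artist admires none but admirers of some one beekeeper}\\
\textsf{Some artist admires some carpenter}\\ \hline
\textsf{Some carpenter admires some beekeeper.}
\end{array}
\label{eq:arg}
\end{equation}
(In the first premise, the beekeeper may vary with the artist.) Each line still has just a quantified subject, a verb and a quantified object. There are no pronouns or sentential connectives, and no sentence compares one relation with another.

Pratt-Hartmann and Moss~\cite{pm} took up De Morgan's project from a computational standpoint, for verbs that are atomic or negated atomic. Their basic relational fragment $\cR$ has an \NL-complete validity problem. Relative clauses in subjects give $\cR^*$, which is co-\NP-complete by a result of McAllester and Givan~\cite{mg}. Adding negated nouns to these two gives $\cR^\dagger$ and $\cR^{*\dagger}$, both \EXP-complete. Later work has kept decidability while adding Boolean combinations and converses of verbs~\cite{iv}, or nested relative clauses~\cite{km}. All these languages lie within two-variable first-order logic. The first premise of~\eqref{eq:arg} uses three variables, and we ask how much of the theory extends to it.

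We show that very little does. Write $\cF_k$ for the fragment $\cF$ with compounds of at most $k$ verb-occurrences. Our results are these: (i) $\cR^\dagger$ becomes undecidable when a \emph{single fixed sentence}, of the form of the first premise of~\eqref{eq:arg}, is added to the premises, even if the whole argument has only \emph{one verb}; (ii) $\cR^*_2$ and $\cR_3$ are undecidable; (iii) $\cR_2$ is decidable, and in fact \PT-complete; (iv) $\cR_2$ with the passive voice is undecidable. Results (i) and (ii) also hold over finite structures. Together, (i)--(iv) settle decidability over arbitrary structures for all four fragments and every $k$, with or without passives: $\cR_2$ is the only decidable case with $k>1$. The proof of (i) also shows that the \EXP{} lower bound for $\cR^\dagger$, obtained in~\cite{pm} with an unbounded supply of verbs, holds with one.

\section{Preliminaries}

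\subsection{Fragments with compound verbs}

\paragraph{Syntax}
We follow the notation of~\cite{pm}. There are infinitely many \emph{unary atoms} $o,p,q,u,\dots$ (nouns) and \emph{binary atoms} $r,s,\dots$ (transitive verbs). A \emph{unary literal} $l$ is $p$ or $\bar p$, and a \emph{binary literal} is $r$ or $\bar r$. A \emph{verb} $t$ is built from binary literals by \emph{relative product} $t\comp t'$ and its dual, \emph{relative sum} $t\oplus t'$. Its \emph{length} is the number of occurrences of atoms in it. Terms are of three kinds:
\[
\begin{array}{ll}
\text{positive c-terms } c^+: & p\ \mid\ \exists(p,r)\ \mid\ \forall(p,r)\\
\text{c-terms } c: & l\ \mid\ \exists(p,t)\ \mid\ \forall(p,t)\\
\text{e-terms } e,f: & l\ \mid\ \exists(l,t)\ \mid\ \forall(l,t).
\end{array}
\]
With $Q\in\{\forall,\exists\}$, and all verbs of length at most $k$, the formulas of our fragments are
\[
\cR_k:\ Q(p,c),\qquad \cR^*_k:\ Q(c^+,c),\qquad \cR^\dagger_k:\ Q(l,e),\qquad \cR^{*\dagger}_k:\ Q(e,f).
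\]
For $k=1$ these are the fragments of~\cite{pm}, up to the identifications of equivalent formulas made there, and we drop the subscript. If the \emph{passives} $r^{-1}$ and $\bar r^{-1}$ also count as binary literals, we write $\cF_k(\mathrm{pass})$.

\paragraph{Semantics}
A structure $\fA$ has a non-empty domain $A$, and interprets unary atoms as subsets of $A$ and binary atoms as subsets of $A^2$. The bar denotes complement and ${}^{-1}$ converse. Omitting the superscript $\fA$ where it is clear, we put
\begin{align*}
(t\comp t')(a,b) &\iff t(a,z)\text{ and }t'(z,b)\text{ for some }z\in A,\\
(t\oplus t')(a,b) &\iff t(a,z)\text{ or }t'(z,b)\text{ for every }z\in A.
\end{align*}
De Morgan's three compounds are thus $r\comp s$, $r\oplus\bar s$ and $\bar r\oplus s$. The term $\exists(l,t)$ denotes the set of $a$ such that $t(a,b)$ for some $b\in l$; for $\forall(l,t)$, read `every' for `some'. The formula $\forall(e,f)$ says that $e\subseteq f$, and $\exists(e,f)$ says that $e\cap f\neq\emptyset$.

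The complement of $t\comp t'$ is $\bar t\oplus\bar t'$, so each fragment is closed under negation. Hence validity of finite sequents and unsatisfiability of finite sets are interreducible, and we work with the latter. Both are recursively enumerable (r.e.), since all our formulas are first-order.

\subsection{Horn systems and machines}

Fix a binary atom $r$. If $r(a,b)$, call $b$ a \emph{successor} of $a$, and $a$ a \emph{predecessor} of $b$. Write $\suc(p)$ and $\pre(p)$ for the sets of successors and predecessors of elements of $p$. A \emph{Horn system} is a finite set of conditions of the forms
\begin{gather}
\exists(p,p),\qquad \forall(p,\bar p),\qquad \forall(p,q),\qquad \forall(p,\exists(q,r)),\label{eq:h1}\\
\suc(p)\subseteq q,\qquad \pre(p)\subseteq q,\qquad p\cap q\subseteq o.\label{eq:h2}
\end{gather}
Those in~\eqref{eq:h1} are $\cR$-formulas; those in~\eqref{eq:h2} will have to be simulated.

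In Sections~\ref{sec:dagger} and~\ref{sec:star}, $M$ ranges over deterministic Turing machines started on a blank two-way infinite tape. A machine may accept, reject or run forever, and we assume that it erases its tape before accepting. Say that a class of finite sets of formulas \emph{simulates machines} if, from $M$, we can compute a set $\Gamma_M$ in the class such that
\begin{enumerate}
\item $\Gamma_M$ is unsatisfiable if and only if $M$ rejects;
\item if $M$ accepts, then $\Gamma_M$ has a finite model.
\end{enumerate}
For such a class, unsatisfiability is r.e.-hard. Finite satisfiability is undecidable too, because the accepting and the rejecting machines are recursively inseparable.

\section{$\cR^\dagger_2$: one sentence and one verb}
\label{sec:dagger}

Fix a unary atom $u$. The sentence announced in the introduction is
\[
\kappa\ =\ \forall(u,\exists(u,\bar r\oplus r)).
\]
It says that every $a\in u$ has a \emph{witness} $b\in u$ which is a successor of every successor of $a$. We first show that Horn systems together with $\kappa$ describe computations, and then translate Horn systems into $\cR^\dagger$ without introducing verbs.

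\subsection{A grid from one sentence}

We begin by laying out the run of $M$ on $\N^2$. Let $\Sigma_0$ be the set of possible contents of a square: a tape symbol, together with the state if the head is there. Let $\#$ be the blank, and $\iota$ the initial content of square $0$. There is a function $g:\Sigma_0^3\to\Sigma_0$, with $g(\#,\#,\#)=\#$, giving the next content of a square from the present contents of its left neighbour, itself and its right neighbour. We let the head disappear after acceptance, and the configuration stay fixed after rejection.

Put $\Sigma=\Sigma_0\cup\Sigma_0^2$, where the pair $(\#,\#)$ is identified with $\#$ and the union is otherwise disjoint. Choose $\delta:\Sigma^2\to\Sigma$ such that, for $\alpha,\beta,\gamma\in\Sigma_0$,
\[
\delta(\alpha,\beta)=(\alpha,\beta),\qquad \delta((\alpha,\beta),(\beta,\gamma))=g(\alpha,\beta,\gamma).
\]
Define the \emph{label} $\lambda(i,j)$ of $(i,j)\in\N^2$ by $\lambda(0,0)=\iota$ and, elsewhere,
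\[
\lambda(i,j)=\delta(\lambda(i-1,j),\lambda(i,j-1)),
\]
reading $\#$ when a coordinate is negative. By induction on $n$, $\lambda(n+m,n-m)$ is the content of square $m$ at time $n$, and $\lambda(n+m+1,n-m)$ is the pair of contents of squares $m$ and $m+1$. Thus $M$ rejects just in case some label is \emph{rejecting}, that is, an element of $\Sigma_0$ containing the rejecting state. If $M$ accepts, all but finitely many labels are $\#$.

One verb cannot by itself distinguish the two directions of the grid. We therefore give $(i,j)$ the \emph{tag} $i-j\in\mathbb Z_3$. The Horn system $H_M$ has \emph{frame atoms} $u,o_0,o_1,o_2$ and \emph{label atoms} $p_{\alpha,d},h_{\alpha,d},v_{\alpha,d}$, for $\alpha\in\Sigma$ and $d\in\mathbb Z_3$. Its conditions, for $i\in\{1,2\}$ and all $\alpha,\beta,d$, are
\begin{align}
&\exists(o_0,o_0),\quad \forall(o_0,u),\quad \forall(o_i,u),\quad \forall(o_0,\exists(o_i,r)),\quad \forall(o_i,\exists(o_i,r)),\label{eq:g1}\\
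&\forall(o_0,p_{\iota,0}),\quad \forall(o_1,v_{\#,d}),\quad \forall(o_2,h_{\#,d}),\label{eq:g2}\\
&\suc(p_{\alpha,d})\subseteq h_{\alpha,d+1},\quad \suc(p_{\alpha,d})\subseteq v_{\alpha,d-1},\label{eq:g3}\\
&h_{\alpha,d}\cap v_{\beta,d}\subseteq p_{\delta(\alpha,\beta),d},\label{eq:g4}\\
&\forall(p_{\alpha,d},\bar p_{\alpha,d})\quad\text{for rejecting }\alpha.\label{eq:g5}
\end{align}

\begin{lemma}\label{lem:grid}
If $M$ rejects, then $H_M\cup\{\kappa\}$ is unsatisfiable. Otherwise it has a model in which $u$ is the whole domain. If $M$ accepts, this model may be taken finite.
\end{lemma}
\begin{proof}
Given a model, choose elements $a_{i,j}\in u$ as follows. By~\eqref{eq:g1}, take $a_{0,0}\in o_0$ and $r$-paths $a_{0,0},a_{1,0},a_{2,0},\dots$ and $a_{0,0},a_{0,1},a_{0,2},\dots$ continuing in $o_1$ and $o_2$, respectively. Let $a_{i+1,j+1}$ be a $\kappa$-witness for $a_{i,j}$.

We claim that $a_{i+1,j}$ and $a_{i,j+1}$ are successors of $a_{i,j}$, and use induction on $i+j$. By symmetry, consider the former. If $j=0$, it was so chosen. If $j>0$, then $a_{i,j}$ is a successor of $a_{i,j-1}$, whose witness is $a_{i+1,j}$. This proves the claim. A second induction, using \eqref{eq:g2}--\eqref{eq:g4}, gives $a_{i,j}\in p_{\lambda(i,j),i-j}$. By~\eqref{eq:g5}, $M$ does not reject.

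Suppose conversely that $M$ does not reject. Take the domain $u=\N^2$, and let the successors of $(i,j)$ be $(i+1,j)$ and $(i,j+1)$. Then $\kappa$ holds, with witness $(i+1,j+1)$. Let $o_0$ contain just the origin, $o_1$ the points $(i,0)$ with $i>0$, and $o_2$ the points $(0,j)$ with $j>0$. Let $p_{\alpha,d}$ contain the points with label $\alpha$ and tag $d$, and give the $h$- and $v$-atoms the least extensions satisfying~\eqref{eq:g2} and~\eqref{eq:g3}.

Only~\eqref{eq:g4} needs checking. Let $(i,j)$ have tag $d$, and put $\alpha=\lambda(i-1,j)$ and $\beta=\lambda(i,j-1)$. The origin satisfies no $h$- or $v$-atom, and the other points satisfy exactly the following:
\[
\begin{array}{lll}
i,j>0: & h_{\alpha,d},\ h_{\beta,d+2}; & v_{\beta,d},\ v_{\alpha,d+1};\\
i>0=j: & h_{\alpha,d}; & v_{\alpha,d+1},\text{ all }v_{\#,d'};\\
j>0=i: & h_{\beta,d+2},\text{ all }h_{\#,d'};\quad & v_{\beta,d}.
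\end{array}
\]
In each case the only $h$-atom and $v$-atom with equal tags are $h_{\alpha,d}$ and $v_{\beta,d}$, as required.

If $M$ accepts, choose $N\geq1$ with $\lambda(i,j)=\#$ whenever $i+j\geq N-1$. Use the same definitions on $\{0,\dots,N+2\}^2$, reading $(N+2)+1$ as $N$. A point $(N,j)$ gains the predecessor $(N+2,j)$, which has the same label and tag as $(N-1,j)$; likewise in the other coordinate. The verification is therefore unchanged.
\end{proof}

\subsection{Horn systems with one verb}

Pratt-Hartmann and Moss~\cite[Lemma~6.1]{pm} express each condition $p\cap q\subseteq o$ by means of a new verb. We replace the new verbs by patterns of quantifiers along $r$-paths.

Let $w$ be a word of length $n\geq1$ over $\{\exists,\forall\}$, and $l,l'$ unary literals. Put $l_0=l$ and $l_n=l'$, and let $l_1,\dots,l_{n-1}$ be new atoms. We write $\langle l,w,l'\rangle$ for the set of $\cR^\dagger$-formulas containing, for $1\leq j\leq n$,
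\[
\forall(l_{j-1},\exists(l_j,r))\ \text{ if }w_j=\exists,\qquad
\forall(l_{j-1},\forall(\bar l_j,\bar r))\ \text{ if }w_j=\forall.
\]
Its meaning is conveniently described by a game of $n$ moves. At move $j$, a token is advanced to a successor, by Verifier if $w_j=\exists$ and by Opponent if $w_j=\forall$. A player who cannot move loses. If all $n$ moves are made, Verifier wins just in case the token is in $l'$. The new atoms can be interpreted so as to satisfy $\langle l,w,l'\rangle$ if and only if Verifier can win from every element of $l$: take $l_j$ to be her winning positions after move $j$.

\begin{lemma}\label{lem:oneverb}
From a Horn system $H$ we can compute, in polynomial time, a set $\Gamma$ of $\cR^\dagger$-formulas with no binary atom but $r$, such that $H$ has a \textup(finite\textup) model if and only if $\Gamma$ has, and $H\cup\{\kappa\}$ has a \textup(finite\textup) model if and only if $\Gamma\cup\{\kappa\}$ has.
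\end{lemma}
\begin{proof}
Take a new atom $u^*$. Put into $\Gamma$ the conditions of $H$ of the forms~\eqref{eq:h1}, the formula $\exists(u^*,u^*)$, and $\forall(p,u^*)$ whenever $p$ is $u$ or occurs in $H$. For each condition $\suc(p)\subseteq q$, take a new atom $q'$ and put $\forall(p,\forall(\bar q',\bar r))$ into $\Gamma$. For each condition $\pre(p)\subseteq q$, do the same with $\forall(\bar q',\forall(p,\bar r))$. In both cases, record the further condition $u^*\cap q'\subseteq q$.

List these further conditions, written in the order shown, together with the intersection conditions of $H$, as
\[
X_i\cap Y_i\subseteq Z_i\qquad(1\leq i\leq K).
\]
Let $n=K+8$. Let $w^i$ be the word of length $n$ with $\forall$ at positions $3$, $4$ and $i+4$, and $\exists$ elsewhere. Let $\tilde w^i$ result from it by exchanging $\exists$ and $\forall$. With new atoms $m_i,m'_i$, complete $\Gamma$ by adding
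\begin{equation}
\langle X_i,w^i,m'_i\rangle,\qquad \langle Y_i,\tilde w^i,m_i\rangle,\qquad \langle \bar Z_i,\forall^n,\bar m_i\rangle.
\label{eq:words}
\end{equation}

Suppose $\fB\models\Gamma$ and $a\in X_i\cap Y_i$. At each position, exactly one of $w^i$ and $\tilde w^i$ has $\exists$. Playing Verifier's two winning strategies against each other therefore produces a path of length $n$ from $a$ into $m_i$. The third set in~\eqref{eq:words} then gives $a\in Z_i$. So all the listed conditions hold, and the restriction of $\fB$ to $u^*$ is a model of $H$. It satisfies $\kappa$ if $\fB$ does, since $u\subseteq u^*$.

Conversely, suppose $\fA\models H$. Form $\fB$ by adding the following elements and $r$-edges.
\begin{itemize}
\item A path $e_{K+3}\to e_{K+2}\to\dots\to e_0$.
\item For each $a\in A$, a \emph{hub} $a'$, with edges $a\to a'\to e_{K+3}$. If $\fA\models\kappa$ and $a\in u$, there is also an edge from $a'$ to a chosen $\kappa$-witness for $a$.
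\item For each $i$ and each $a\in X_i$ (where $u^*=A$), a \emph{spine}
\[
a'\to(a,i,2)\to(a,i,3)\to\dots\to(a,i,n),
\]
with an \emph{exit} $(a,i,j+3)\to e_{K+1-j}$ for every $j\neq i$, $1\leq j\leq K$.
\end{itemize}
The atoms of $H$, and $u$, keep their extensions. Put $u^*=A$, and let each $q'$ be the corresponding set $\suc(p)$ or $\pre(p)$, computed in $\fB$. Then $X_i\subseteq A$, every element of $Y_i$ is in $A$ or is a hub, and $X_i\cap Y_i\subseteq Z_i$. Let $m'_i$ be the whole domain, and let $m_i=\{(a,i,n):a\in X_i\cap Z_i\}$. The structure $\fB$ is finite if $\fA$ is, satisfies $\kappa$ if $\fA$ does, and satisfies the formulas of $\Gamma$ outside~\eqref{eq:words}. It remains to win the three games.

In the first, Verifier goes from $a\in X_i$ to $a'$ and down the $i$th spine. Opponent cannot leave the spine, because $(a,i,2)$, $(a,i,3)$ and $(a,i,i+3)$ have no exits. The third game is won because the only path of length $n$ ending at $(a,i,n)$ starts at $a$.

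In the second game, Verifier makes moves $3$, $4$ and $i+4$ only. Call a position \emph{safe} if every way of continuing the path, regardless of who moves, reaches a point without successors after a total of between $K+4$ and $K+7$ moves. Verifier wins from a safe position: all her moves can be made, and Opponent is stuck before the game is complete. In particular, $e_{K+3}$ is safe if reached at any of the first four moves. Consider a play from an element of $Y_i$. Unless it reaches $e_{K+3}$ within two moves, one of the following cases applies.

(i) After two moves, the token is in $A$ or at a hub. Verifier uses move $3$, and if necessary move $4$, to reach $e_{K+3}$.

(ii) The play starts at a hub and enters a spine at move $1$. It must stop after $K+4$ moves if it takes an exit, and after $n-1=K+7$ moves otherwise. So it is safe.

(iii) The play starts at $a\in A$ and reaches $(a,j,2)$ at move $2$. Any exit now leads to a stop after $K+5$ moves, and so is safe. If $j\neq i$, Verifier follows the spine at moves $3$ and $4$. Unless Opponent takes an exit first, she then takes the exit from $(a,j,i+3)$ at move $i+4$. If $j=i$, then $a\in X_i\cap Y_i\subseteq Z_i$. Verifier follows the spine, and the play either takes an exit or ends at $(a,i,n)\in m_i$.
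\end{proof}

\begin{theorem}\label{thm:dagger}
The sets $\Gamma\cup\{\kappa\}$, where $\Gamma$ is a finite set of $\cR^\dagger$-formulas with no binary atom but $r$, simulate machines. Hence validity in $\cR^\dagger_2$ is undecidable, over arbitrary and over finite structures, even with one binary atom and with $\kappa$ as the only formula containing a compound verb.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:oneverb} to $H_M$, and use Lemma~\ref{lem:grid}.
\end{proof}

The half of Lemma~\ref{lem:oneverb} that omits $\kappa$ sharpens the lower bound of~\cite{pm}.

\begin{corollary}\label{cor:exp}
Validity in $\cR^\dagger$ is \EXP-complete even with a single binary atom.
\end{corollary}
\begin{proof}
The upper bound is in~\cite[Section~6]{pm}. For the lower bound, it suffices by Lemma~\ref{lem:oneverb} to reduce acceptance by a polynomial-space alternating machine~\cite{cks} to unsatisfiability of Horn systems. Assume that each configuration has a first and a second successor, halting configurations being their own successors. Let $g_e$ be the local rule giving the $e$th successor ($e=1,2$).

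Let $p_{j,\alpha}$ say that square $j$ has content $\alpha$. Require that $o_0$ be non-empty and included in the $p_{j,\alpha}$ describing the initial configuration, and add $\forall(o_i,\exists(o_e,r))$ for $i=0,1,2$ and $e=1,2$. Add also
\begin{gather*}
\suc(p_{j,\alpha})\subseteq p'_{j,\alpha},\qquad
o_e\cap p'_{j-1,\alpha}\cap p'_{j,\beta}\cap p'_{j+1,\gamma}\subseteq p_{j,g_e(\alpha,\beta,\gamma)},\\
q\cap o_e\subseteq q_e,\qquad \pre(q_e)\subseteq q'_e,\qquad o_0\cap q=\emptyset,
\end{gather*}
omitting the missing neighbour at the two end squares. Finally, according as $\alpha$ contains an accepting, existential or universal state, include in $q$ the set $p_{j,\alpha}$, the two sets $p_{j,\alpha}\cap q'_e$, or the set $p_{j,\alpha}\cap q'_1\cap q'_2$. New atoms turn all this into a Horn system.

Choosing witnesses maps the binary tree of configurations into any model. By induction, every configuration leading to acceptance is mapped into $q$. So there is no model if the input is accepted. Otherwise the tree itself is a model, with $q$ the set of configurations leading to acceptance.
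\end{proof}

\section{$\cR^*_2$ and $\cR_3$: doing without noun-negation}
\label{sec:star}

We now translate $H_M$ into two fragments whose subjects and objects cannot be negated nouns. Here we allow new binary atoms, and treat intersections by variants of the device in~\cite[Lemma~6.1]{pm}. Note that $\kappa$ belongs to $\cR_2$, and hence to both fragments.

\begin{theorem}\label{thm:star}
The finite subsets of $\cR^*_2$ simulate machines. Hence validity in $\cR^*_2$ is undecidable, over arbitrary and over finite structures.
\end{theorem}
\begin{proof}
In $H_M\cup\{\kappa\}$, replace each condition $\suc(p)\subseteq q$ by
\begin{equation}
\forall(p,\forall(u,\bar r\oplus s)),\qquad \forall(\exists(u,s),q),
\label{eq:s1}
\end{equation}
and each condition $p\cap q\subseteq o$ by
\begin{equation}
\forall(p,\forall(u,s\oplus s')),\qquad \forall(q,\forall(u,s\oplus\bar s')),\qquad \forall(\forall(u,s),o),
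\label{eq:s2}
\end{equation}
with new atoms $s,s'$ each time.

In a model of the resulting set, fix $b\in u$, using~\eqref{eq:g1}. By~\eqref{eq:s1}, any successor $z$ of an element of $p$ satisfies $s(z,b)$, and so lies in $q$. By~\eqref{eq:s2}, if $a\in p\cap q$, then $s(a,z)$ holds for every $z$, whichever truth-value $s'(z,b)$ has; so $a\in o$. Thus we have a model of $H_M\cup\{\kappa\}$.

Conversely, any model of $H_M\cup\{\kappa\}$ with $u=A$ can be expanded to satisfy the new formulas. For~\eqref{eq:s1}, take $s=q\times A$. For~\eqref{eq:s2}, take $\bar s=\{(a,a):a\notin o\}$ and $s'=p\times A$. Now apply Lemma~\ref{lem:grid}.
\end{proof}

\paragraph{Verbs as names for sets}
In $\cR_3$ there are no complex subjects either, so we let verbs do the work of the label atoms. Abbreviate $\forall(u,\forall(u,t))$ to $[t]$. To \emph{declare a name} $X$ is to take new binary atoms $L_X,R_X$ and assert the $\cR_2$-formulas
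\[
[\bar L_X\oplus R_X],\qquad [L_X\oplus\bar R_X].
\]
If these hold and $u\neq\emptyset$, there is a unique set, which we also call $X$, such that
\[
z\in X\iff L_X(a,z)\iff R_X(z,b)\qquad\text{for all }a,b\in u\text{ and }z\in A.
\]
Any $X\subseteq A$ can be so named, by taking $L_X=A\times X$ and $R_X=X\times A$.

\begin{theorem}\label{thm:three}
The finite subsets of $\cR_3$ simulate machines. Hence validity in $\cR_3$ is undecidable, over arbitrary and over finite structures.
\end{theorem}
\begin{proof}
Keep $\kappa$ and~\eqref{eq:g1}, and declare a name for each label atom. Translate \eqref{eq:g2}--\eqref{eq:g5} as follows, with new atoms $s,s'$ for each intersection:
\[
\begin{array}{ll}
\forall(o_i,X): & \forall(o_i,\forall(u,R_X))\\[2pt]
\forall(X,\bar X): & [\bar L_X\oplus\bar R_X]\\[2pt]
\suc(X)\subseteq Y: & [\bar L_X\oplus(\bar r\oplus R_Y)]\\[2pt]
X\cap Y\subseteq Z: & [L_Z\oplus(s\comp s')],\quad [\bar L_X\oplus(\bar s\oplus R_X)],\quad [\bar L_Y\oplus(\bar s\oplus\bar R_X)].
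\end{array}
\]
The first three translations say exactly that the named sets satisfy the conditions on the left. By the last, every $a\notin Z$ bears $s$ to some $z$, and this $z$ lies in $X$ if $a\in X$, and outside $X$ if $a\in Y$. Hence $X\cap Y\subseteq Z$. Conversely, if this inclusion holds, the three formulas are satisfied by $s=\{(a,a):a\notin Z\}$ and $s'=A^2$. So the translation has models on the same domains as $H_M\cup\{\kappa\}$, and Lemma~\ref{lem:grid} applies.
\end{proof}

\section{$\cR_2$: a polynomial-time fragment}

The fragment $\cR_2$ contains $\kappa$ and~\eqref{eq:g1}, and so can force a grid. Nevertheless, it is tractable. As in the treatment of $\cR$ in~\cite[Section~4]{pm}, the nouns that a witness must satisfy can be read off from the formula that introduces it. Here, however, we keep the witnesses for different elements apart, and obtain a possibly infinite forest.

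\subsection{The upper bound}

\paragraph{Setting up the proof}
Let $\Gamma$ be a finite set of $\cR_2$-formulas. In this subsection, $t$ and $t'$ range over binary literals whose atoms occur in $\Gamma$. Using a new atom $o$ each time, replace $\exists(p,c)$ by $\exists(o,o)$, $\forall(o,p)$ and $\forall(o,c)$. Then replace $\forall(p,\exists(q,t\comp t'))$ by $\forall(p,\exists(o,t))$ and $\forall(o,\exists(q,t'))$, and add one further formula $\exists(o,o)$. Satisfiability is unaffected, and every formula now has one of the forms
\[
\begin{array}{lll}
\text{(F1)}\ \ \exists(q,q) & \text{(F2)}\ \ \forall(p,l)\\[2pt]
\text{(F3)}\ \ \forall(p,\forall(q,t)) & \text{(F4)}\ \ \forall(p,\exists(q,t))\\[2pt]
\text{(F5)}\ \ \forall(p,\forall(q,t\oplus t'))\quad & \text{(F6)}\ \ \forall(p,\exists(q,t\oplus t'))\quad & \text{(F7)}\ \ \forall(p,\forall(q,t\comp t')).
\end{array}
\]

A \emph{sort} is a formula $\sigma\in\Gamma$ of form (F1), (F4) or (F6). Write $\sigma\Rightarrow o$ if a possibly empty chain of formulas $\forall(p_1,p_2)\in\Gamma$ leads from the atom $q$ displayed in $\sigma$ to the atom $o$. Define a forest $T$ with two roots of each sort of form (F1). A node $x$, whose sort we denote by $|x|$, has one child $x\tau$, of sort $\tau$, for each $\tau$ of form (F4) or (F6) whose subject $p$ satisfies $|x|\Rightarrow p$.

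The sorts that occur in $T$ can be found by graph reachability, and henceforth $\sigma,\tau$ range over these only. Each has at least two nodes. Put $p^T=\{x:|x|\Rightarrow p\}$. The \emph{links} of a formula of form (F3), (F5) or (F7) are the pairs in $p^T\times q^T$. The links of a formula $\varphi$ of form (F4) or (F6) are the pairs $(x,x\varphi)$ with $x\in p^T$.

\begin{lemma}\label{lem:abc}
$\Gamma$ is satisfiable if and only if the following conditions hold.
\begin{itemize}
\item[\textup{(A)}] If $\forall(p,\bar q)\in\Gamma$, then $p^T\cap q^T=\emptyset$.
\item[\textup{(B)}] The binary atoms can be interpreted on $T$ so that the verb of each formula of forms \textup{(F3)--(F6)} holds of all its links.
\item[\textup{(C)}] Let $(x,y)$ be a link of a formula \textup{(F7)} with verb $t_0\comp t'_0$, and $g$ a new point. Then truth-values can be assigned to $s(z,g)$ and $s(g,z)$, for all binary atoms $s$ and all $z\in T$, so that $t_0(x,g)$ and $t'_0(g,y)$ hold, and $t(x',g)\vee t'(g,y')$ holds for every link $(x',y')$ of every formula with a verb $t\oplus t'$.
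\end{itemize}
\end{lemma}
\begin{proof}
Let $\fA\models\Gamma$. Choosing witnesses from the roots downwards, we obtain $h:T\to A$ which maps each $p^T$ into $p^\fA$, and maps the links of each formula to pairs satisfying its verb. This gives (A). For (B), let $s(x,y)$ hold just in case $s^\fA(h(x),h(y))$. Relative sums are preserved, since their definition is universal. For (C), treat $g$ in the same way, mapping it to an element that witnesses $(t_0\comp t'_0)(h(x),h(y))$.

Conversely, take the structure on $T$ given by the sets $p^T$ and by (B). Adjoin a separate point $g$ for each instance of (C), related to $T$ as specified there. The new points satisfy no unary atoms, and are related to each other arbitrarily. Forms (F1) and (F2) hold by construction and (A), forms (F3) and (F4) by (B), and form (F7) by (C). Forms (F5) and (F6) hold by (B) when the middle point of the sum is in $T$, and by (C) when it is new.
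\end{proof}

Condition (A) can be checked directly on the sorts. We take (C) next.

\begin{lemma}\label{lem:c}
Condition \textup{(C)} can be checked in polynomial time.
\end{lemma}
\begin{proof}
Each instance of (C) is a set of clauses with at most two literals, in the variables $s(z,g)$ and $s(g,z)$. Choose $X\subseteq T$ with exactly two nodes of each sort, containing $x$ and, if it exists, the parent of $y$. Let $Y$ consist of the roots and the children of nodes in $X$. The \emph{restricted instance} consists of the clauses whose variables are $s(z,g)$ with $z\in X$, or $s(g,z)$ with $z\in Y$.

Let $f:T\to X$ preserve sorts and fix $X$. Define $f':T\to Y$ to fix the roots and send $z\tau$ to $f(z)\tau$. Then $(f,f')$ fixes $(x,y)$ and takes the links of each formula to links of that formula. Given a solution of the restricted instance, we therefore solve the full instance by giving $s(z,g)$ the value of $s(f(z),g)$, and $s(g,z)$ the value of $s(g,f'(z))$.

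Any two sets with exactly two nodes of each sort are related by a sort-preserving bijection, and this induces an isomorphism of the corresponding restricted instances. So it suffices to fix one such $X$ and test the links in $X\times Y$. This means solving polynomially many 2SAT instances of polynomial size.
\end{proof}

Condition (B) concerns pairs of nodes. The main step is to replace it by conditions on single nodes and their children. Take propositional variables with the following intended meanings:
\[
\begin{array}{ll}
P_{t,\tau}(x): & t(x,y)\text{ for every $y$ of sort }\tau;\\
Q_{t,\sigma}(y): & t(x,y)\text{ for every $x$ of sort }\sigma;\\
G_{t,\sigma,\tau}: & P_{t,\tau}(x)\text{ for some $x$ of sort }\sigma.
\end{array}
\]
Let $\Delta$ consist of the following clauses, for all nodes $z$ and sorts $\sigma,\tau$ meeting the stated conditions.
\begin{enumerate}
\item For every $t$:
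\[
\begin{array}{ll}
\neg P_{t,\tau}(z)\vee\neg P_{\bar t,\tau}(z),\qquad & \neg Q_{t,\sigma}(z)\vee\neg Q_{\bar t,\sigma}(z),\\[2pt]
P_{t,\tau}(z)\to G_{t,|z|,\tau}, & Q_{\bar t,\sigma}(z)\to\neg G_{t,\sigma,|z|}.
\end{array}
\]
\item For each formula (F3): $P_{t,\tau}(z)$, if $z\in p^T$ and $\tau\Rightarrow q$.
\item For each formula (F4), and each of its links $(x,y)$: $\neg P_{\bar t,|y|}(x)$ and $\neg Q_{\bar t,|x|}(y)$.
\item For each formula (F5): $Q_{t,\sigma}(z)\vee P_{t',\tau}(z)$, if $\sigma\Rightarrow p$ and $\tau\Rightarrow q$.
\item For each formula (F6), and each of its links $(x,y)$:
\[
Q_{\bar t',\tau}(y)\to P_{t,\tau}(x),\qquad P_{\bar t',|y|}(z)\to Q_{t,|x|}(z).
\]
\end{enumerate}

\begin{lemma}\label{lem:b}
Condition \textup{(B)} holds if and only if $\Delta$ is satisfiable.
\end{lemma}
\begin{proof}
Given an interpretation as in (B), assign the variables their intended meanings. Items 1--3 are immediate, as every sort has a node. For item~4, if $t(x,z)$ fails for some $x$ of sort $\sigma$, then $t'(z,y)$ holds for all $y\in q^T$. Both clauses of item~5 follow because $\bar t'(z,y)$ implies $t(x,z)$ whenever $(x,y)$ is a link.

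Conversely, fix a solution of $\Delta$. Call $t(x,y)$ \emph{forced} if $P_{t,|y|}(x)$ or $Q_{t,|x|}(y)$ is true. By item~1, $t(x,y)$ and $\bar t(x,y)$ are never both forced. We interpret the binary atoms on the pair $(z,y)$ by induction on the sum of the depths of $z$ and $y$. Make all forced literals true. If $y=x\varphi$, meet also the following demand:
\begin{itemize}
\item if $\varphi$ has form (F4) with verb $t$, and $z=x$, make $t(z,y)$ true;
\item if $\varphi$ has form (F6) with verb $t\oplus t'$, and $t(x,z)$ is false, make $t'(z,y)$ true.
\end{itemize}
The second demand makes sense because $(x,z)$ has a smaller sum of depths than $(z,y)$. Atoms not yet decided are made false.

Since $y$ determines $x$ and $\varphi$, each pair is subject to at most one demand. So we need only check that a demand cannot contradict a forced literal. For (F4), this is item~3. For (F6), suppose $\bar t'(z,y)$ is forced, so that $P_{\bar t',|y|}(z)$ or $Q_{\bar t',|z|}(y)$ is true. By item~5, $Q_{t,|x|}(z)$ or $P_{t,|z|}(x)$ is true. Then $t(x,z)$ is forced, hence true, and no demand is made.

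The demands secure (B) for forms (F4) and (F6). Item~2 secures it for (F3). For a link $(x,y)$ of a formula (F5) and any node $z$, item~4 shows that $t(x,z)$ or $t'(z,y)$ is forced.
\end{proof}

\begin{lemma}\label{lem:delta}
The satisfiability of $\Delta$ can be decided in time polynomial in the size of $\Gamma$.
\end{lemma}
\begin{proof}
A \emph{2-clause} is a clause with at most two literals; we allow the empty clause. We use the following fact. If $S$ is a finite set of 2-clauses and $V$ a set of variables, then any assignment to $V$ satisfying all 2-clauses over $V$ entailed by $S$ extends to a solution of $S$. (Eliminate the other variables one at a time by resolution, which produces only 2-clauses.)

Apart from the global variables $G_{t,\sigma,\tau}$, each clause of $\Delta$ involves one node, or a node and one of its children. Which clauses are present depends only on the sorts of these nodes. For $x$ of sort $\sigma$, consider the clauses involving only $x$ and its descendants at distance at most $d$. Let $C^d_\sigma(x)$ be the set of 2-clauses that they entail over the variables at $x$ and the global variables. Up to renaming, this set depends only on $\sigma$ and $d$, and it has polynomial size.

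The subtrees below distinct children of $x$ share only global variables. By the fact above, $C^{d+1}_\sigma(x)$ therefore consists of the 2-clauses, over the same variables, entailed by the clauses at $x$, the clauses joining $x$ to its children, and the sets $C^d_\tau(x\tau)$. So the family $(C^{d+1}_\sigma)_\sigma$ is computed from $(C^d_\sigma)_\sigma$ by polynomially many 2SAT tests, in a way independent of $d$. The sets grow with $d$, and hence reach their limits $C_\sigma$ after polynomially many rounds.

By compactness, $\Delta$ is satisfiable if and only if its restriction to each finite depth is. By the same fact again, this holds if and only if the union of the sets $C_{|x|}(x)$, for $x$ a root, is satisfiable. That is one more 2SAT test.
\end{proof}

\subsection{The lower bound}

\begin{lemma}\label{lem:phard}
Satisfiability in $\cR_2$ is \PT-hard under logarithmic-space reductions.
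\end{lemma}
\begin{proof}
Assert $\exists(u,u)$, $\exists(o_1,o_1)$ and $\exists(o_2,o_2)$, and use names for sets as in Section~\ref{sec:star}. Write $X\leq Y$ for $X\cap u\subseteq Y$. The \emph{transfer} from $(X,Y)$ to $(X',Y')$ consists of the following formulas, with new atoms $s,s'$:
\begin{gather*}
\forall(u,\forall(o_1,\bar L_{X'}\oplus s)),\qquad \forall(u,\forall(o_2,L_{Y'}\oplus s)),\qquad \forall(u,\exists(u,\bar s\oplus s')),\\
\forall(o_1,\forall(u,\bar s'\oplus R_X)),\qquad \forall(o_2,\forall(u,\bar s'\oplus\bar R_Y)).
\end{gather*}
It ensures that $X\leq Y$ implies $X'\leq Y'$. Indeed, suppose $a\in u$ lies in $X'\setminus Y'$, and pick $c_i\in o_i$. The first two formulas give $s(a,c_1)$ and $s(a,c_2)$. The third gives $b\in u$ with $s'(c_1,b)$ and $s'(c_2,b)$. By the last two, $b\in X\setminus Y$.

For a converse, let $A=u=\{1,2,3\}$ and $o_i=\{i\}$, and let each of the four sets be $\{1\}$ or $\{1,3\}$. Suppose that $X\leq Y$ implies $X'\leq Y'$. Then the transfer is satisfied by
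\[
s=(X'\times\{1\})\cup(\bar Y'\times\{2\}),\qquad s'=(\{1\}\times X)\cup(\{2\}\times\bar Y).
\]
As a witness for $a$ in the third formula, take $1$ if $a\in Y'$, take $2$ if $a\notin X'$, and otherwise take an element of $X\setminus Y$.

It is \PT-complete to decide whether a letter $g$ is derivable from given letters by given rules $i\wedge j\to k$~\cite{jl}. Declare a name $X$, and a name $Y_i$ for each letter $i$. Assert $[\bar L_X\oplus R_{Y_i}]$ for each given letter $i$, and the transfer from $(X,Y_j)$ to $(Y_i,Y_k)$ for each rule $i\wedge j\to k$. Finally, assert
\[
\exists(o_3,u),\qquad \forall(o_3,\forall(u,R_X)),\qquad \forall(o_3,\forall(u,\bar R_{Y_g})).
\]
In any model, $X\leq Y_i$ for every derivable $i$, by induction, whereas $X\not\leq Y_g$. So $g$ is not derivable. Conversely, if $g$ is not derivable, we obtain a model on $\{1,2,3\}$ by putting $o_3=\{3\}$ and $X=\{1,3\}$, with $Y_i=\{1,3\}$ for derivable $i$ and $Y_i=\{1\}$ otherwise.
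\end{proof}

\begin{theorem}\label{thm:two}
Validity in $\cR_2$ is \PT-complete.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:abc}--\ref{lem:phard}.
\end{proof}

\section{$\cR_2(\mathrm{pass})$: undecidability again}

The proof of Lemma~\ref{lem:b} depends on each pair $(z,y)$ receiving at most one demand, which comes from $y$. With passives, $z$ can make a demand as well. We show that the two coordinates can then act as the counters of a machine.

For a binary literal $t$, let $\mathrm{Sw}(p,q,o,t)$ be the following \emph{switch condition}:
\begin{center}
for every $x\in p$ there is $y\in q$ such that,\\
for every $v\in o$, exactly one of $t(x,v)$ and $t(y,v)$ holds.
\end{center}

\begin{lemma}\label{lem:switch}
There are three $\cR_2(\mathrm{pass})$-formulas, with new atoms $m$ and $s$, which entail $\mathrm{Sw}(p,q,o,t)$, and which can be satisfied in any infinite structure meeting that condition by suitably interpreting $m$ and $s$.
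\end{lemma}
\begin{proof}
Take
\[
\forall(p,\exists(q,\bar s\oplus\bar s^{-1})),\qquad \forall(o,\exists(m,\bar t^{-1}\oplus s)),\qquad \forall(o,\exists(m,t^{-1}\oplus s)),
\]
cancelling double converses. The first formula gives each $x\in p$ some $y\in q$ with which it shares no $s$-successor. By the second, for each $v\in o$, the elements $w$ with $t(w,v)$ have a common $s$-successor. By the third, so do those with $\bar t(w,v)$. Hence $t(x,v)$ and $t(y,v)$ differ.

Conversely, let $m$ be the whole domain, and choose pairwise distinct elements $z_v,z'_v$ for $v\in o$. Let $s$ consist of the pairs $(w,z_v)$ with $t(w,v)$ and the pairs $(w,z'_v)$ with $\bar t(w,v)$. All three formulas then hold.
\end{proof}

\paragraph{Counter machines on a comb}
Consider deterministic two-counter machines with state set $S$ and configurations $(\xi,n_1,n_2)$. Each step is determined by the state and by which counters are zero. We may assume that it changes exactly one counter, by $\pm1$, since an idle step can be replaced by an increment and a decrement. There is an initial state $\xi_0$ and a different, halting state $\xi_1$. It is undecidable whether $(\xi_0,0,0)$ leads to $(\xi_1,0,0)$~\cite{minsky}; if it does, say that the machine \emph{succeeds}. Call two configurations \emph{adjacent} if one follows from the other in one step. By determinism, the set of configurations leading to $(\xi_1,0,0)$ is closed under adjacency.

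Let $\chi(n)$ be $0$ if $n=0$, $1$ if $n$ is odd, and $2$ otherwise. The \emph{comb} $C$ is the tree whose nodes are the natural numbers $n$ and the \emph{teeth} $(n,f)$, where $f$ is any function $\{0,1,2\}^2\to S$. Its root is $0$, and the children of $n$ are $n+1$ and the teeth $(n,f)$. Both $n$ and $(n,f)$ have \emph{base} $n$; their \emph{colours} are $\chi(n)$ and $(\chi(n),f)$, respectively. There are finitely many colours, and the colour of a node determines the colours of its children.

A pair of nodes with bases $n_1,n_2$ \emph{denotes} $(\xi,n_1,n_2)$ if at least one of the two nodes is a tooth, and $f(\chi(n_1),\chi(n_2))=\xi$ for the function $f$ of each tooth in the pair. If $y$ is a child of $x$, and $v$ is any node, a \emph{1-edge} joins $(x,v)$ to $(y,v)$, and a \emph{2-edge} joins $(v,x)$ to $(v,y)$. Edges are undirected. An edge is \emph{open} if its ends denote equal or adjacent configurations. Whether an $i$-edge is open depends only on $i$ and the colours of $x$, $y$ and $v$. For these determine the states denoted, which counters are zero, and whether a counter changes.

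For $j=0,1$, let $x_j$ be the tooth with base $0$ whose function is constantly $\xi_j$. It is the only node of its colour, and $(x_j,x_j)$ denotes $(\xi_j,0,0)$.

\begin{lemma}\label{lem:comb}
The machine succeeds if and only if a path of open edges joins $(x_0,x_0)$ to $(x_1,x_1)$.
\end{lemma}
\begin{proof}
Such a path gives a sequence of equal or adjacent configurations from $(\xi_0,0,0)$ to $(\xi_1,0,0)$, so the machine succeeds.

For the converse, note first that all pairs denoting a given configuration $(\xi,n_1,n_2)$ are joined by open paths. Indeed, for any $f,f'$ taking the value $\xi$ at $(\chi(n_1),\chi(n_2))$, the pair $((n_1,f),(n_2,f'))$ has open edges to both $((n_1,f),n_2)$ and $(n_1,(n_2,f'))$. Next, consider adjacent configurations, say $(\xi,n_1,n_2)$ and $(\xi',n_1+1,n_2)$. Since $\chi(n_1)\neq\chi(n_1+1)$, some $f$ takes the value $\xi$ at $(\chi(n_1),\chi(n_2))$ and $\xi'$ at $(\chi(n_1+1),\chi(n_2))$. The pairs $(n_1,(n_2,f))$ and $(n_1+1,(n_2,f))$ denote the two configurations, and are joined by an open edge. The second counter is treated symmetrically.
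\end{proof}

\begin{theorem}\label{thm:pass}
Validity in $\cR_2(\mathrm{pass})$ is undecidable.
\end{theorem}
\begin{proof}
Take an atom $p_c$ for each colour $c$. With $c_j$ the colour of $x_j$, assert
\begin{equation}
\exists(p_0,p_0),\qquad \forall(p_{c_0},\forall(p_{c_0},r)),\qquad \forall(p_{c_1},\forall(p_{c_1},\bar r)).
\label{eq:ends}
\end{equation}
Put $t_1=r$ and $t_2=r^{-1}$. For $i=1,2$, and each pair $c,c'$ of colours of a parent and its child, take a new atom $o$. Assert $\forall(p_d,o)$ for every colour $d$ such that the $i$-edges with colours $c,c',d$ are open, and assert the formulas of Lemma~\ref{lem:switch} for $\mathrm{Sw}(p_c,p_{c'},o,t_i)$. We show that the resulting set is satisfiable if and only if the machine does not succeed.

Given a model, define $h_1,h_2:C\to A$ from the root downwards. Send the root into $p_0$, and let $h_i$ follow the witnesses of the switch conditions for $t_i$. Each node of colour $c$ is then mapped into $p_c$. Assign to the pair $(x,y)$ the truth-value of $r(h_1(x),h_2(y))$. This value changes across every open edge. Now, every edge changes the sum of the depths of a pair by one, and this sum is $2$ for both $(x_0,x_0)$ and $(x_1,x_1)$. An open path between them would therefore have even length, and their values would agree, contrary to~\eqref{eq:ends}. By Lemma~\ref{lem:comb}, the machine does not succeed.

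Conversely, suppose that it does not succeed. On the domain $C$, let $p_c$ be the set of nodes of colour $c$, and give each atom $o$ its least permitted extension. Let $r(x,y)$ hold just in case the following statements are both true or both false: $(x,y)$ is joined to $(x_0,x_0)$ by an open path; the sum of the depths of $x$ and $y$ is even. Then $r$ changes value across every open edge, so the switch conditions hold, with children as witnesses. Lemma~\ref{lem:comb} gives~\eqref{eq:ends}, and Lemma~\ref{lem:switch} supplies the remaining atoms.
\end{proof}

\section{Relation to other work}

\paragraph{Extensions of the relational syllogistic}
The closest work is~\cite{pm}, from which we have taken the fragments, the simulation of intersection by a verb, and the classification of witnesses by chains of inclusions. Ivanov and Vakarelov~\cite{iv} allow Boolean combinations of nouns, verbs and sentences, as well as converses, and obtain a decidable logic. Kruckman and Moss~\cite{km}, like McAllester and Givan~\cite{mg}, allow terms to be nested. Nesting already captures $\exists(q,r\comp s)$ and $\forall(q,r\oplus s)$, in which the two quantifiers commute. The new power in the present paper comes from terms such as $\exists(q,\bar r\oplus s)$, in which they do not. Pratt-Hartmann~\cite{ph} obtains an undecidable fragment of English by another route, using relative clauses and anaphoric pronouns.

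\paragraph{The calculus of relations}
The equational theory of the full calculus is undecidable~\cite{tg}. Nakamura~\cite{nak} shows that composition, complement and union of a single relation suffice. Hirsch, Jackson and \v{S}emrl~\cite{hjs} show that it is undecidable whether a finite algebra is representable by relations under composition and complement. Propositional dynamic logic with complemented programs is also undecidable~\cite{hkt}. These settings provide either unions of relations or equations between relations as hypotheses. A syllogistic sentence provides neither, and our results concern a fixed small bound on the length of its verb. To our knowledge, the resulting boundary has not been located before.

\paragraph{Sources of the techniques}
Forcing a grid by a condition that makes paths converge is familiar in modal logic; see Hemaspaandra~\cite{hem}. Lemma~\ref{lem:oneverb} draws on two further ideas: interlocking strings of quantifiers over a single relation, as in Donini \emph{et al.}~\cite{don}, and encoding information by paths to dead ends, as in Chagrov and Rybakov~\cite{cr}. Horn systems are essentially terminologies of the description logic $\mathcal{ELI}$, whose \EXP-hardness is known~\cite{bbl}. The contribution of Corollary~\ref{cor:exp} is the passage to $\cR^\dagger$ with one verb. Finally, $\cR_2$-formulas become two-literal clauses once the nouns and witnesses are fixed. Describing two-counter machines by such clauses goes back to Aanderaa and B\"orger; see~\cite{bgg}. Their reductions share a successor function among many clauses, whereas each of our witnesses belongs to a single sentence. The switch conditions and the comb serve to overcome this restriction.

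\section{Conclusions}

We have examined the four relational fragments of Pratt-Hartmann and Moss under De Morgan's operations on verbs. Figure~\ref{fig:summary} collects the results for fragments without passives. With passives, the fragments with $k=1$ remain decidable, since they lie in two-variable logic~\cite{gkv}, and all the others contain $\cR_2(\mathrm{pass})$. Thus validity in $\cF_k$ or $\cF_k(\mathrm{pass})$ is decidable exactly when $k=1$ or the fragment is $\cR_2$.

\begin{figure}[ht]
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
 & $k=1$ \cite{pm,mg} & $k=2$ & $k\geq3$\\ \hline
$\cR_k$ & \NL & \PT{} (Thm.~\ref{thm:two}) & undecidable (Thm.~\ref{thm:three})\\
$\cR^*_k$ & co-\NP & undecidable (Thm.~\ref{thm:star}) & undecidable\\
$\cR^\dagger_k$ & \EXP & undecidable (Thm.~\ref{thm:dagger}) & undecidable\\
$\cR^{*\dagger}_k$ & \EXP & undecidable & undecidable\\ \hline
\end{tabular}
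\end{center}
\caption{Validity with verbs of length at most $k$, without passives. Each decidable problem is complete for the class shown.}
\label{fig:summary}
\end{figure}

For every undecidable entry in the figure, validity over finite structures is undecidable too. As its complement is r.e., it has no sound and complete effective proof system of any kind. We have not settled finite satisfiability for $\cR_2$ or $\cR_2(\mathrm{pass})$. Nor do we know whether $\cR_2$, like $\cR$, has a finite refutation-complete set of syllogistic rules.

\begin{thebibliography}{99}

\bibitem{bbl} F.~Baader, S.~Brandt and C.~Lutz. Pushing the $\mathcal{EL}$ envelope further. In \emph{OWL: Experiences and Directions}, 2008.

\bibitem{bgg} E.~B\"orger, E.~Gr\"adel and Y.~Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.

\bibitem{cr} A.~Chagrov and M.~Rybakov. How many variables does one need to prove PSPACE-hardness of modal logics? In \emph{Advances in Modal Logic}, vol.~4, 2003.

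\bibitem{cks} A.~Chandra, D.~Kozen and L.~Stockmeyer. Alternation. \emph{Journal of the ACM} 28, 1981.

\bibitem{dm} A.~De Morgan. On the syllogism, No.~IV, and on the logic of relations. \emph{Transactions of the Cambridge Philosophical Society} 10 (read 1860).

\bibitem{don} F.~Donini, M.~Lenzerini, D.~Nardi, B.~Hollunder, W.~Nutt and A.~Marchetti Spaccamela. The complexity of existential quantification in concept languages. \emph{Artificial Intelligence} 53, 1992.

\bibitem{gkv} E.~Gr\"adel, P.~Kolaitis and M.~Vardi. On the decision problem for two-variable first-order logic. \emph{Bulletin of Symbolic Logic} 3, 1997.

\bibitem{hkt} D.~Harel, D.~Kozen and J.~Tiuryn. \emph{Dynamic Logic}. MIT Press, 2000.

\bibitem{hem} E.~Hemaspaandra. The price of universality. \emph{Notre Dame Journal of Formal Logic} 37, 1996.

\bibitem{hjs} R.~Hirsch, M.~Jackson and J.~\v{S}emrl. Minimal signatures with undecidability of representability by binary relations.

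\bibitem{iv} N.~Ivanov and D.~Vakarelov. A system of relational syllogistic incorporating full Boolean reasoning. arXiv:1102.4496.

\bibitem{jl} N.~Jones and W.~Laaser. Complete problems for deterministic polynomial time. \emph{Theoretical Computer Science} 3, 1976.

\bibitem{km} A.~Kruckman and L.~S.~Moss. Exploring the landscape of relational syllogistic logics. arXiv:1809.00656.

\bibitem{mg} D.~McAllester and R.~Givan. Natural language syntax and first-order inference. \emph{Artificial Intelligence} 56, 1992.

\bibitem{minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{nak} Y.~Nakamura. The undecidability of FO3 and the calculus of relations with just one binary relation. In \emph{ICLA 2019}; revised version, arXiv:2610.35770.

\bibitem{ph} I.~Pratt-Hartmann. Fragments of language. \emph{Journal of Logic, Language and Information} 13, 2004.

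\bibitem{pm} I.~Pratt-Hartmann and L.~S.~Moss. Logics for the relational syllogistic. \emph{Review of Symbolic Logic} 2, 2009. Numbering follows arXiv:0808.0521.

\bibitem{tg} A.~Tarski and S.~Givant. \emph{A Formalization of Set Theory without Variables}. American Mathematical Society, 1987.

\end{thebibliography}
\end{document}
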